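# AN INTEGRAL TEST FOR DEBT ROLLOVER WHEN HOUSEHOLDS DIFFER ONLY IN PATIENCE

Claude

*Autonomous unpublished manuscript*

We determine when a government can roll over its debt forever in a deterministic economy with a continuum of infinitely lived households. The households cannot borrow. They have the same constant endowment, the same initial bonds, and the same smooth utility function with negative second derivative, and their discount rates have distribution function $F$. Some positive debt can be rolled over without taxes if and only if $\int_0^1 [xF(x)]^{-1/2}dx<\infty$. Thus the transversality conditions of households need not imply the no-Ponzi condition of the government. With logarithmic utility, the same test decides whether any policy of uniform lump-sum taxes and transfers can keep the present value of debt away from zero in the long run. When such a policy exists, debt can grow without bound relative to output.

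**Keywords:** Transversality Condition, No-Ponzi Condition, Heterogeneous Discounting

## 1. INTRODUCTION

We ask whether a government can roll over its debt forever when its lenders are infinitely lived and alike in everything except patience. The question comes from Coşar and Green (2016, Section 6). Formalizing an argument of Sims (1994), they derive the government's no-Ponzi condition from the transversality condition (TVC) of households. Their economy has a continuum of identical households with a unit endowment and nonnegative bond holdings, and their last step equates aggregate debt with the holding of one household. We keep this economy but let the discount rate vary across households, with distribution function $F$.

Several ways of separating the two conditions are known. New lenders may keep arriving, as in Tirole (1985), O'Connell and Zeldes (1988), and Weil (1989). Wilson (1981) studies the role of an infinite population in general. Alternatively, constrained households may face fluctuations or uninsured risk, as in Bewley (1980), Kocherlakota (1992, 2023), Brunnermeier et al. (2022), and Ding and Jiang (2026). In the other direction, Santos and Woodford (1997) exclude bubbles under conditions that include a finite present value of the aggregate endowment.

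Our economy has no births, risk, or endowment fluctuations, and the present value of its endowment is endogenous. These results therefore do not say which distributions of patience permit a rollover. We show that, for every smooth utility function with negative second derivative, a rollover is possible if and only if

$$\int_0^1\frac{dx}{\sqrt{xF(x)}}<\infty. \tag{1}$$

No regularity of $F$ is required. We also find the order of magnitude of the debt that can be rolled over when the integral is large. For logarithmic utility, we extend the test to arbitrary uniform lump-sum taxes and obtain a rollover in which debt diverges. To our knowledge, no exact criterion of this kind has been given before.

An informal calculation explains (1). Each household eventually wants to spend its bonds, so the debt must pass to ever more patient, and ever fewer, households. Suppose that a group of mass $F(x)$, with discount rates of order $x$, carries a debt $b$ for $L$ periods. Waiting costs the group about $xLb$. Buying and selling the bonds makes its consumption uneven, which costs about $b^2/[F(x)L]$. The smallest total cost is of order $b^{3/2}\sqrt{x/F(x)}$. This cost must be paid as interest, so it adds to the debt that the next group carries. Condition (1) says that the costs for $x=1/2,1/4,1/8,\ldots$ have a finite sum.

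## 2. NOTATION AND DEFINITIONS

Households form a probability space $(\Omega,\mu)$. Each has a discount rate $\rho>0$, which is a measurable function on $\Omega$, and a discount factor $\beta=e^{-\rho}$. Define

$$F(x)=\mu\{\rho\le x\},\qquad G(x)=\int_0^xF(y)\,dy=\int (x-\rho)_+\,d\mu,\qquad I=\int_0^1\frac{dx}{\sqrt{G(x)}},$$

where $a_+=\max\{a,0\}$ and $1/0=\infty$. Because $(x/2)F(x/2)\le G(x)\le xF(x)\le x$, we have $I\ge2$, and (1) is equivalent to $I<\infty$.

Two assumptions hold throughout.

**A.1.** *The common utility function $u$ is twice continuously differentiable on $(0,\infty)$, with $u'>0$ and $u''<0$.*

**A.2.** *All households receive one unit of the good per period, start with the same bond holding $b_0\ge0$, and face the same taxes $T_t<1$ and gross interest rates $R_t>0$.*

We normalize $u(1)=0$ and $u'(1)=1$, and define $u(0)\ge-\infty$ by continuity. A negative tax is a transfer. A plan is *feasible* if

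$$c_t+\frac{b_{t+1}}{R_t}=1-T_t+b_t,\qquad c_t\ge0,\qquad b_{t+1}\ge0.$$

Let $q_t=\prod_{s<t}R_s^{-1}$, and let $w_t=q_tb_t$ be the present value of the bond holding. The budget equation becomes

$$w_{t+1}=w_t+q_t(1-T_t-c_t). \tag{2}$$

Like Coşar and Green, we use the catching-up criterion of Gale (1967). A feasible plan with finite period utilities is *optimal* if $\liminf_N\sum_{t=0}^N\beta^t[u(c_t)-u(c_t')]\ge0$ for every feasible plan $c'$.

An *equilibrium* consists of taxes, interest rates, and a measurable family of plans, almost all optimal, such that $\int c_t\,d\mu=1$ for all $t$. Aggregate debt is $B_t=\int b_t\,d\mu$. Integrating (2) gives the government's budget equation,

$$q_tB_t=b_0-\sum_{s<t}q_sT_s. \tag{3}$$

The no-Ponzi condition is $q_tB_t\to0$. A *Ponzi equilibrium* has $\liminf_t q_tB_t>0$.¹ The leading case is a *rollover equilibrium*, in which $b_0>0$ and all taxes are zero, so that $q_tB_t=b_0$ forever.

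We need a standard sufficient condition for optimality.

**LEMMA 1.** *For a feasible plan with positive consumption, put $\Lambda_t=\beta^tu'(c_t)/q_t$. Suppose that, for all $t$,*

$$\Lambda_{t+1}\le\Lambda_t,\quad\text{with equality if }w_{t+1}>0, \tag{4}$$

*and that the TVC $\Lambda_tw_{t+1}\to0$ holds. Then the plan is the unique optimal plan.*

*Proof.* For any other feasible plan, concavity and summation by parts give

$$\sum_{t=0}^N\beta^t[u(c_t)-u(c_t')]\ge\sum_{t=0}^{N-1}(\Lambda_t-\Lambda_{t+1})(w'_{t+1}-w_{t+1})+\Lambda_N(w'_{N+1}-w_{N+1})\ge-\Lambda_Nw_{N+1}.$$

By strict concavity, the slack in the first inequality is bounded away from zero for large $N$. The left side therefore has a positive lower limit. ■

When taxes are zero, (2) yields

$$w_{t+1}=0\ \Longrightarrow\ c_t\ge1\ge c_{t+1}. \tag{5}$$

If instead $w_{t+1}>0$, then (4) reads $u'(c_t)=\beta R_tu'(c_{t+1})$. Hence, under zero taxes and (4),

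$$R_t\le1\ \Longrightarrow\ c_{t+1}\le c_t,\quad\text{strictly if }w_{t+1}>0. \tag{6}$$

## 3. SUFFICIENT CONDITIONS FOR DEBT ROLLOVER

We first show that every small enough debt can be rolled over when $I$ is finite.

**THEOREM 1.** *Assume (A.1) and (A.2). There is a constant $\kappa>0$, depending only on $u$, such that a rollover equilibrium exists whenever $I<\infty$ and $0<b_0\le\kappa/I^2$. In this equilibrium $R_t>1$ for all $t$, debt is bounded, and each household holds bonds at only finitely many dates.*

Let $C$ be the inverse of $c\mapsto-\log u'(c)$. It is continuously differentiable on an open interval around zero, with $C(0)=1$ and $C'>0$. Fix $\eta\in(0,1]$ such that this interval contains $[-\eta,2\eta]$, and put

$$m=e^{-\eta}\min_{[-\eta,2\eta]}C',\qquad \kappa=\min\{C(\eta)-1,\ m\eta^2/33\}.$$

In this section taxes are zero and $0<b_0\le\kappa/I^2$. In particular, $1+b_0\le C(\eta)$. We look for the rates $r_t=\log R_t$ in the set

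$$\Delta=\Big\{r \;\Big|\; r_t\ge0\text{ for all }t,\ \sum_t r_t\le\eta\Big\},$$

which is compact in the product topology. On this set, $e^{-\eta}\le q_t\le1$. With $z_t=-\log u'(c_t)$, condition (4) becomes

$$z_{t+1}-z_t\ge r_t-\rho,\quad\text{with equality if }w_{t+1}>0. \tag{7}$$

A *type* is any positive discount rate, whether or not it lies in the support of $F$. A type *buys* at $t$ if $w_{t+1}>0$. A *spell* is a maximal set $\{S,\ldots,E-1\}$ of consecutive buying dates, and its length is $E-S$.

**LEMMA 2.** *For each $r\in\Delta$, each type $\rho$ has a unique optimal plan. This plan satisfies (7) and $-\eta\le z_t\le2\eta$. Moreover:*

(i) *The type buys at only finitely many dates, and these include every date with $r_t>\rho$.*

(ii) *Every spell with $S\ge1$ contains a date with $r_t>\rho$.*

(iii) *Each $w_t$ is continuous in $(r,\rho)$.*

*Proof.* Take a solution of the problem truncated at date $N$. It has $w_{N+1}=0$. Given $t\le N$, let $s\ge t$ be the first date with $w_{s+1}=0$, so that $c_s\ge1$. If $s>t$, a little spending can be moved from $s$ to $t$. In either case,

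$$u'(c_t)\le\beta^{s-t}u'(c_s)\,q_t/q_s\le e^\eta.$$

Thus $c_t\ge C(-\eta)>0$, and the first-order conditions (7) hold for $t<N$.

For any spell, (2) gives $c_E>1$ and $c_S<1+b_0$, and it gives $c_S<1$ if $S\ge1$. By (7),

$$z_t=z_S+\sum_{s=S}^{t-1}(r_s-\rho)\le2\eta-\rho(t-S)\qquad(S\le t\le E).$$

This proves (ii) and shows that spells have length at most $2\eta/\rho$. At dates outside all such intervals $[S,E]$, consumption is $1$ or $1+b_0$. Hence $z_t\le2\eta$ at every date.

Only finitely many dates have $r_t>\rho$, so buying stops by a date that does not depend on $N$. For large $N$, extend the plan by $c_t=1$. The extension satisfies (7) at all dates and is the unique optimal plan by Lemma 1. The second part of (i) follows from (5) and (7).

Finally, let $(r^k,\rho^k)\to(r,\rho)$. Any pointwise limit point of the corresponding plans is feasible and satisfies (7) and the bounds on $z_t$. It also satisfies the TVC, because $\Lambda_t\le e^{2\eta}\beta^t$ and $w_t\le b_0+t$. By Lemma 1 it is the optimal plan for $(r,\rho)$, which proves (iii). ■

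Let $D_t=\int w_t\,d\mu$ be the present value of aggregate bond demand. The next lemma shows that a long spell for one type forces this demand to be large.

**LEMMA 3.** *For $r\in\Delta$, each $w_t$ is nonincreasing in the type. If type $x$ has a spell of length $L$, then $D_j\ge mL^2G(x)/8$ at some date $j$.*

*Proof.* Let $\rho<x$, and put $d_t=w_t(\rho)-w_t(x)$ and $\xi_t=z_t(\rho)-z_t(x)$. By (2) and the mean value theorem,

$$d_{t+1}=d_t-\pi_t\xi_t\quad\text{for some }\pi_t\ge m.$$

By (7),

$$\xi_{t+1}-\xi_t\ge x-\rho\quad\text{whenever type $x$ buys at }t. \tag{8}$$

The sequence $d$ starts at zero and is eventually zero. If it had a negative minimum at $t+1$, then type $x$ would buy at $t$, and $\xi_t\ge0\ge\xi_{t+1}$. This contradicts (8), so $d\ge0$.

Now take a spell of type $x$ with $E-S=L$. Let $h=(S+E)/2$ and $j=\lfloor h\rfloor+1$, and interpolate $\xi$ linearly between integers. If $\xi(h)\le0$, then (8) gives $\xi_t\le-(x-\rho)(h-t)$ for $S\le t<j$. Therefore

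$$d_j\ge d_S+m(x-\rho)\sum_{t=S}^{j-1}(h-t)\ge m(x-\rho)L^2/8.$$

If $\xi(h)>0$, then $\xi_t\ge(x-\rho)(t-h)$ for $j\le t\le E$. Therefore

$$d_j\ge d_{E+1}+m(x-\rho)\sum_{t=j}^{E}(t-h)\ge m(x-\rho)L^2/8.$$

The date $j$ does not depend on $\rho$, and $w_j(\rho)\ge d_j$. Integration over households with $\rho<x$ completes the proof. ■

*Proof of Theorem 1.* Write $\bar c_t=\int c_t\,d\mu$, so that

$$D_0=b_0,\qquad D_{t+1}-D_t=q_t(1-\bar c_t). \tag{9}$$

By Lemma 2 and dominated convergence, each $D_t$ is continuous on $\Delta$.

Fix $N\ge1$, and let $\Delta_N$ consist of those $r\in\Delta$ with $r_t=0$ for $t\ge N$. Map $r\in\Delta_N$ to the Euclidean projection on $\Delta_N$ of the vector $\langle r_t+b_0-D_{t+1}(r)\rangle_{t<N}$. Brouwer's theorem gives a fixed point $r$. This point maximizes $\sum_{t<N}r_t'[b_0-D_{t+1}(r)]$ over $r'\in\Delta_N$. Put $\theta=\max_{0\le t\le N}(b_0-D_t)\ge0$. Then

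$$r_t>0\ \Longrightarrow\ D_{t+1}=b_0-\theta=\min_{0\le s\le N}D_s,\qquad\quad \theta>0\ \Longrightarrow\ \sum_tr_t=\eta. \tag{10}$$

We show in three steps that $D_t=b_0$ for all $t\le N$.

*Step 1: $D_t\le b_0$ for all $t$.* From date $N$ on, each household's consumption is nonincreasing by (6), and it eventually equals one. By (9), $D$ is nonincreasing from $N$ on.

Suppose that the maximum of $D$ exceeds $b_0$. It is then attained at some date $t+1$ with $0\le t<N$. By (10), $r_t=0$, and by (9), $\bar c_t\le1\le\bar c_{t+1}$. But a positive measure of households buys at $t$, so (6) gives $\bar c_{t+1}<\bar c_t$. This is a contradiction.

By Lemma 3, every spell of type $x$ therefore has length at most

$$L(x)=\sqrt{\frac{8b_0}{mG(x)}}.$$

*Step 2: every spell contains date $0$ or date $N-1$.* Suppose that a spell $\{S,\ldots,E-1\}$ of type $x$ contains neither. Choose $t$ in the spell to maximize $r_t$. By Lemma 2(ii), $r_t>x$. Hence $t<N$, and consequently $t+2\le E+1\le N$.

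By Lemma 3, types $\rho\ge r_t$ have $w_S=w_{E+1}=0$. By Lemma 2(ii), they have no spell between these dates, so they consume $c_t=c_{t+1}=1$. Types $\rho<r_t$ have $c_{t+1}>c_t$ by (7), and they have positive measure because $I<\infty$. Thus $\bar c_{t+1}>\bar c_t$.

On the other hand, (10) gives $D_{t+1}\le\min\{D_t,D_{t+2}\}$. By (9), $\bar c_t\ge1\ge\bar c_{t+1}$, which is a contradiction.

*Step 3: $\theta=0$.* By Step 2, each type has at most two spells. By Lemma 2(i), the number of dates with $r_t>x$ is thus at most $2L(x)$, and it is zero if $L(x)<1$. Our choice of $\kappa$ gives

$$2L(1)\le2\int_0^1L(x)\,dx=2I\sqrt{8b_0/m}<\eta\le1.$$

Because $L$ is nonincreasing, it follows that

$$\sum_tr_t=\int_0^\infty\#\{t\mid r_t>x\}\,dx\le2\int_0^1L(x)\,dx<\eta.$$

By (10), $\theta=0$. Together with Step 1, this shows that $D_t=b_0$ for $t\le N$.

Now let $N\to\infty$, and take a limit point $r\in\Delta$ of the fixed points. By continuity, $D_t(r)=b_0$ for all $t$. By (9), the goods market clears at every date. Because some households buy at every date, (6) implies $R_t>1$. Finally, $B_t=b_0/q_t\le e^\eta b_0$, and the last assertion of the theorem is Lemma 2(i). ■

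## 4. NECESSARY CONDITIONS FOR DEBT ROLLOVER

The converse uses only one feature of equilibrium: a household that is never taxed can always leave the market and consume its endowment.

An *allocation* is a sequence of measurable functions $c_t\ge0$ with $\int c_t\,d\mu\le1$. Almost everywhere $\sum_t(1+t)^{-2}c_t<\infty$, and hence $\sum_t\beta^tc_t<\infty$. Because $u(c)\le c-1$, the continuation values

$$V_t=\sum_{s\ge t}\beta^{s-t}u(c_s)$$

are well defined in $[-\infty,\infty)$. The allocation is *self-enforcing* if $V_t\ge0$ almost everywhere for every $t$. *Autarky* is the allocation $c_t\equiv1$.

We bound the gains from any self-enforcing allocation by means of auxiliary prices. Two lemmata prepare the argument.

**LEMMA 4.** *There is a constant $A$, depending only on $u$, such that*

$$\ell\,u(c)\le c-1+A(1-\ell)^2\qquad\text{for all }c\ge0\text{ and }0<\ell\le1.$$

*Proof.* For $c\ge1$, we have $\ell u(c)\le u(c)\le c-1$. By (A.1) and Taylor's theorem, there is a $k>0$ such that $u(1-x)\le-x-kx^2$ for $0\le x\le1$. For $c=1-x$, it follows that

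$$\ell u(c)-(c-1)\le(1-\ell)x-\ell kx^2.$$

The right side is at most $(1-\ell)^2/(2k)$ if $\ell\ge1/2$, and at most $2(1-\ell)^2$ otherwise. ■

**LEMMA 5.** *Let $n:(0,\infty)\to\{0,1,2,\ldots\}$ be nonincreasing and vanish on $[1,\infty)$. Define*

$$p_t=\exp\Big(-\int_0^\infty\min\{n(x),t\}\,dx\Big),\qquad\lambda(y)=\exp\Big(-\int_y^\infty n(x)\,dx\Big).$$

*If $\sum_tp_t<\infty$, then every self-enforcing allocation satisfies*

$$\int\lambda(\rho)V_0\,d\mu\le2A\int_0^1n(x)^2\int_0^xF(y)\lambda(y)n(y)\,dy\,dx. \tag{11}$$

*Proof.* Define

$$\ell_t(y)=\exp\Big(-\int_y^\infty[n(x)-t]_+\,dx\Big),\qquad\lambda_t(y)=e^{yt}p_t\ell_t(y),\qquad f(y)=\sum_tp_t[1-\ell_t(y)]^2.$$

Because $\min\{n,t\}+(n-t)_+=n$,

$$\lambda_t(y)=\lambda(y)\exp\Big(\int_0^y[t-n(x)]_+\,dx\Big). \tag{12}$$

Thus $\lambda_0=\lambda$, and $\lambda_t$ is nondecreasing in $t$.

Fix a household, and evaluate these functions at its discount rate. Sum by parts, using $u(c_t)=V_t-\beta V_{t+1}$ and $V_t\ge0$:

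$$\sum_{t<N}p_t\ell_tu(c_t)=\sum_{t<N}\lambda_t\beta^tu(c_t)\ge\lambda V_0-\lambda_N\beta^NV_N.$$

The last term satisfies $\lambda_N\beta^NV_N\le\sum_{t\ge N}\lambda_t\beta^tc_t\le\sum_{t\ge N}p_tc_t$. By Lemma 4,

$$\lambda V_0\le\sum_{t<N}p_t(c_t-1)+Af(\rho)+\sum_{t\ge N}p_tc_t.$$

Integrating over households and letting $N\to\infty$, we obtain

$$\int\lambda(\rho)V_0\,d\mu\le A\int f(\rho)\,d\mu. \tag{13}$$

The sum defining $f$ is locally finite on $(0,\infty)$. Hence $f$ is locally Lipschitz, and it vanishes on $[1,\infty)$. For almost every $y$,

$$-f'(y)=2\sum_{t<n(y)}p_t\ell_t(y)\,[1-\ell_t(y)]\,[n(y)-t].$$

For $t<n(y)$, equation (12) gives $p_t\ell_t(y)=e^{-yt}\lambda(y)\le\lambda(y)$. Also, for $y<1$,

$$\sum_t[1-\ell_t(y)]\le\int_y^1\sum_t[n(x)-t]_+\,dx\le\int_y^1n(x)^2\,dx.$$

Therefore $0\le-f'(y)\le2\lambda(y)n(y)\int_y^1n(x)^2dx$. By Tonelli's theorem, $\int f(\rho)\,d\mu=\int_0^1F(y)[-f'(y)]\,dy$. Substituting in (13) and changing the order of integration gives (11). ■

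We can now establish the necessary condition.

**THEOREM 2.** *Assume (A.1) and (A.2).*

(i) *If $I=\infty$, autarky is the only self-enforcing allocation, up to null sets. Consequently, any equilibrium with $T_t\le0$ for all $t\ge t_0$ has $B_t=0$ for all $t\ge t_0$. In particular, there is no rollover equilibrium.*

(ii) *If $8\le I<\infty$, every rollover equilibrium satisfies $u(1+b_0)\le3200A/I^2$.*

*Proof.* Fix $\delta>0$, and define

$$g(x)=[G(x)+\delta]^{-1/2},\qquad J(x)=\int_0^xg(y)\,dy.$$

Let $n(x)=\lfloor3g(x)/J(x)\rfloor$ for $0<x<1$, and let $n(x)=0$ for $x\ge1$. This function is nonincreasing. Because $g/J$ is the derivative of $\log J$, and rounding changes the integrand by less than one,

$$\Big[\frac{J(y)}{J(1)}\Big]^3\le\lambda(y)\le e\Big[\frac{J(y)}{J(1)}\Big]^3\qquad(0<y<1). \tag{14}$$

We have $xg(x)\le J(x)\le x/\sqrt\delta$. The first inequality gives $n(x)\le3/x$, so $p_t\le\lambda(3/t)$ for $t>3$. The second, with (14), then gives $p_t=O(t^{-3})$. Thus Lemma 5 applies.

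Because $Fg$ is almost everywhere the derivative of $2/g$,

$$\int_0^xF\lambda n\,dy\le\frac{3eJ(x)^2}{J(1)^3}\int_0^xFg\,dy\le\frac{6eJ(x)^2}{J(1)^3g(x)}.$$

Multiply by $n(x)^2\le9g(x)^2/J(x)^2$ and integrate. The right side of (11) is at most $108eA/J(1)^2\le300A/J(1)^2$.

Next, $\mu\{F(\rho)\le a\}\le a$ for all $a\ge0$, so $F(\rho)>0$ almost everywhere. For such a household with $\rho<1$, the bound $G(x)\ge F(\rho)(x-\rho)$ gives $J(1)-J(\rho)\le2/\sqrt{F(\rho)}$. By (14),

$$\lambda(\rho)\ge\Big(1-\frac{2}{J(1)\sqrt{F(\rho)}}\Big)_+^3.$$

This also holds for $\rho\ge1$, where $\lambda=1$. As $\delta$ decreases to zero, $J(1)$ increases to $I$. By monotone convergence, every self-enforcing allocation satisfies

$$\int\Big(1-\frac{2}{I\sqrt{F(\rho)}}\Big)_+^3V_0\,d\mu\le\frac{300A}{I^2}. \tag{15}$$

If $I=\infty$, then (15) gives $V_0=0$ almost everywhere. Every tail of a self-enforcing allocation is self-enforcing, so $V_t=0$ for all $t$. Hence $u(c_t)=0$ and $c_t=1$.

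Now consider an equilibrium with $T_t\le0$ for $t\ge t_0$. At any such date, a household could sell all its bonds and consume its income thereafter. Optimality therefore implies

$$V_t\ge u(1+b_t)\ge0\qquad(t\ge t_0).$$

The allocation from $t_0$ on is thus self-enforcing. If $I=\infty$, then $V_t=0$, and so $b_t=0$. This proves (i).

If $I\ge8$, the weight in (15) is at least $1/8$ on the set $\{F(\rho)>1/4\}$, whose measure is at least $3/4$. In a rollover equilibrium, $V_0\ge u(1+b_0)$. Hence $(3/32)u(1+b_0)\le300A/I^2$, which proves (ii). ■

By Theorems 1 and 2, a rollover equilibrium exists for some $b_0>0$ if and only if (1) holds. For fixed $u$ and all sufficiently large $I$, the supremum of the debts that can be rolled over lies between two positive multiples of $I^{-2}$. The multiples depend only on $u$.

## 5. DISCUSSION

The test depends only on the lower tail of $F$.

- If $F(x)$ is of order $x^\gamma$ near zero, a rollover is possible exactly when $\gamma<1$.
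- For the gamma distributions used by Weitzman (2001), this means that the standard deviation of discount rates exceeds their mean.
- If $F(x)$ is of order $x[\log(1/x)]^k$, a rollover is possible exactly when $k>2$.

One might expect the criterion to be an infinite mean planning horizon, $\int(1-\beta)^{-1}d\mu=\infty$. That is not sufficient. When $\beta$ is uniform on $(0,1)$, the mean horizon is infinite, but no debt can be rolled over.

Theorem 1 is consistent with Santos and Woodford (1997), because $q_t$ is bounded away from zero and the endowment has infinite value. What the theorem adds is that differences in patience alone can generate such prices, with an interest rate above the growth rate at every date. With finitely many agents, Kocherlakota (1992) finds that a bubble requires someone's asset holdings to fluctuate forever; see Hirano and Toda (2024) for a discussion. In Theorem 1, every household leaves the bond market for good. Páscoa et al. (2011) give an example of a bubble under incomplete markets in which impatience is not uniform. Here each household discounts at a constant rate, and uniformity fails only across households. That wealth moves toward the patient is familiar from Becker (1980), and that heterogeneous discounting produces declining rates is familiar from Gollier and Zeckhauser (2005).

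Several ingredients of the proofs have earlier sources. Deciding an infinite-horizon question by summing second-order losses goes back to Cass (1972). His series runs over dates and involves equilibrium prices, whereas (1) runs over types and involves only primitives. Nondecreasing welfare weights such as $\lambda_t$ are the usual way to represent participation constraints, as in Marcet and Marimon (2019). The integral in (1) also occurs in the strong maximum principle of Vázquez (1984), with $F$ as the absorption term of an elliptic equation. We do not use that result.

## 6. THE NO-PONZI CONDITION UNDER ARBITRARY TAXES

Theorem 2 leaves open whether a government could sustain a Ponzi equilibrium when $I=\infty$ by mixing taxes with transfers. We show that it cannot if utility is logarithmic. The reason is that present-value spending then depends only on cumulative present-value resources, and does so monotonically.

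Let $\tau_t=1+\beta+\cdots+\beta^t$. In this section, $\tau$ and all cumulative sequences take the value zero at $t=-1$. Call a sequence $M$ *$\beta$-convex* if it is a convex function of $\tau_t$, that is, if the slopes $\sigma_t=(M_t-M_{t-1})/\beta^t$ are nondecreasing.

For a nonnegative sequence $X$, let $M^\beta(X)$ be the greatest $\beta$-convex sequence below $X$, and define²

$$\Psi(X)=\int M^\beta(X)\,d\mu.$$

Both maps are monotone and positively homogeneous. If $X_t\ge a>0$ for all $t\ge0$, then $M^\beta(X)\ge a(1-\beta)\tau$, so all the slopes of $M^\beta(X)$ are positive. The next lemma is a version of the familiar solution of borrowing-constrained problems by convex minorants.

**LEMMA 6.** *Let $u=\log$ and $X_t=b_0+\sum_{s\le t}q_s(1-T_s)$. The unique optimal plan is given by $\sum_{s\le t}q_sc_s=M^\beta(X)_t$, and it satisfies (4).*

*Proof.* Write $M=M^\beta(X)$. The plan has $c_t>0$, $w_{t+1}=X_t-M_t\ge0$, and $\Lambda_t=1/\sigma_t$, which is nonincreasing. If $w_{t+1}>0$ and $\sigma_t<\sigma_{t+1}$, we could raise $M_t$ slightly, contrary to maximality. This proves (4).

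Also, $\liminf_s w_s=0$. Otherwise we could add $\varepsilon(\tau_s-\tau_t)_+$ to every $M_s$, for some large $t$ and small $\varepsilon>0$.

Suppose that $w_{t+1}>0$. Let $E\le\infty$ be the first date after $t$ with $w_{E+1}=0$. Because income is positive and $\liminf_s w_s=0$, we have $w_{t+1}\le\sum_{s=t+1}^Eq_sc_s$. By (4), $\Lambda_s=\Lambda_t$ throughout this sum. Because $\Lambda_sq_sc_s=\beta^s$, it follows that $\Lambda_tw_{t+1}\le\sum_{s>t}\beta^s$. The TVC therefore holds, and Lemma 1 applies. ■

**THEOREM 3.** *Assume (A.2), and let $u=\log$. The following statements are equivalent:*

(i) *$I<\infty$.*

(ii) *There is a Ponzi equilibrium for some $b_0\ge0$ and some sequence of taxes.*

(iii) *For some $b_0>0$, there is a rollover equilibrium in which $B_t\to\infty$.*

*When they hold, there is a largest initial debt that can be rolled over, and (iii) holds for that debt.*

*Proof.* Theorem 1 shows that (i) implies (ii), and Theorem 2 shows that (iii) implies (i). Assume (ii), and define

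$$\mathcal S=\{X\ge0\mid X_t\ge1+\Psi(X)_t\text{ for all }t\ge0\}.$$

We first show that $\mathcal S$ is nonempty. In a Ponzi equilibrium, $B_t=0$ at only finitely many dates. If there are any, restart the economy at the last one, when almost every household holds nothing. We may thus assume that $K=\inf_{t\ge1}q_tB_t>0$. By Lemma 6, the cumulative resources $X$ satisfy

$$X_t-\Psi(X)_t=q_{t+1}B_{t+1}\ge K.$$

Hence $X/K\in\mathcal S$.

Let $X^*$ be the pointwise infimum of $\mathcal S$. We follow the argument of Tarski (1955). Monotonicity gives $1+\Psi(X^*)\le X$ for every $X\in\mathcal S$, so $1+\Psi(X^*)\le X^*$. By monotonicity again, $1+\Psi(X^*)$ belongs to $\mathcal S$. Therefore

$$X^*=1+\Psi(X^*). \tag{16}$$

Put $a_t=\Psi(X^*)_t-\Psi(X^*)_{t-1}>0$, and set $q_t=a_t/a_0$, $b_0^*=1/a_0$, and $T_t=0$. By (16), cumulative resources are $X^*/a_0$. By Lemma 6, aggregate present-value spending at date $t$ is $a_t/a_0=q_t$. The goods market clears, so this is a rollover equilibrium.

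Any rollover equilibrium with initial debt $b_0$ and cumulative resources $X$ has $X/b_0\in\mathcal S$. Comparing the terms at date $0$ gives $1+1/b_0\ge1+1/b_0^*$. Thus $b_0^*$ is the largest debt that can be rolled over.

It remains to show that debt diverges. By (6) and market clearing, $R_t>1$, so $a_t$ decreases to a limit $a\ge0$. The sequence $Y_t=a(t+1)$ is $\beta$-convex for every $\beta$, and $X^*-Y\ge1$. Hence $M^\beta(X^*-Y)+Y$ is a $\beta$-convex sequence below $X^*$. Integrating over households gives

$$1+\Psi(X^*-Y)\le1+\Psi(X^*)-Y=X^*-Y.$$

Thus $X^*-Y\in\mathcal S$, and minimality forces $a=0$. Consequently $q_t\to0$ and $B_t=b_0^*/q_t\to\infty$. ■

With logarithmic utility and $I=\infty$, every equilibrium therefore has $\liminf_tq_tB_t=0$. If taxes are eventually nonnegative or eventually nonpositive, then $q_tB_t$ is eventually monotone by (3), and the no-Ponzi condition holds in its usual form.

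Sims's own argument concerns a fixed positive tax, and in that case the standard reasoning works for every $F$ and every $u$. If $T_t\ge\bar T>0$ for all $t$, then (3) gives $\sum_tq_t\le b_0/\bar T$. Each household's $w_t$ then converges and is bounded by $b_0+\sum_tq_t$. Its limit is zero, because otherwise the household could consume more. Dominated convergence gives $q_tB_t\to0$.

For utility functions other than the logarithm, we have not determined whether $I=\infty$ excludes Ponzi equilibria under every tax policy.

## NOTES

1. The lower limit is the appropriate notion when taxes can change sign. At a date when no debt is issued, any sufficiently low interest rate clears the market. By alternately issuing and retiring debt, a government can thus make $\limsup_tq_tB_t$ positive even when households are identical.

2. The value $M^\beta(X)_t$ is the infimum of the heights at $\tau_t$ of the chords joining $(\tau_s,X_s)$ to $(\tau_{s'},X_{s'})$, over $-1\le s\le t\le s'$. It is a countable infimum of continuous functions of $\beta$, and hence measurable. It lies between $0$ and $X_t$.

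## REFERENCES

Becker, Robert A. (1980) On the long-run steady state in a simple dynamic model of equilibrium with heterogeneous households. *Quarterly Journal of Economics* 95(2), 375–382.

Bewley, Truman F. (1980) The optimum quantity of money. In John H. Kareken and Neil Wallace (eds.), *Models of Monetary Economies*, pp. 169–210. Minneapolis: Federal Reserve Bank of Minneapolis.

Brunnermeier, Markus K., Sebastian Merkel, and Yuliy Sannikov (2022) The Fiscal Theory of the Price Level with a Bubble. Working paper, Princeton University.

Cass, David (1972) On capital overaccumulation in the aggregative, neoclassical model of economic growth: A complete characterization. *Journal of Economic Theory* 4(2), 200–223.

Coşar, A. Kerem and Edward J. Green (2016) Necessary and sufficient conditions for dynamic optimization. *Macroeconomic Dynamics* 20, 667–684.

Ding, Xuning and Zhengyang Jiang (2026) Wealth Inequality and Safe Asset Demand. Working paper.

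Gale, David (1967) On optimal development in a multi-sector economy. *Review of Economic Studies* 34(1), 1–18.

Gollier, Christian and Richard Zeckhauser (2005) Aggregation of heterogeneous time preferences. *Journal of Political Economy* 113(4), 878–896.

Hirano, Tomohiro and Alexis Akira Toda (2024) Rational Bubbles: A Clarification. arXiv:2407.14017.

Kocherlakota, Narayana R. (1992) Bubbles and constraints on debt accumulation. *Journal of Economic Theory* 57(1), 245–256.

Kocherlakota, Narayana R. (2023) Public debt bubbles in heterogeneous agent models with tail risk. *International Economic Review* 64(2), 491–509.

Marcet, Albert and Ramon Marimon (2019) Recursive contracts. *Econometrica* 87(5), 1589–1631.

O'Connell, Stephen A. and Stephen P. Zeldes (1988) Rational Ponzi games. *International Economic Review* 29(3), 431–450.

Páscoa, Mário R., Myrian Petrassi, and Juan Pablo Torres-Martínez (2011) Fiat money and the value of binding portfolio constraints. *Economic Theory* 46(2), 189–209.

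Santos, Manuel S. and Michael Woodford (1997) Rational asset pricing bubbles. *Econometrica* 65(1), 19–57.

Sims, Christopher A. (1994) A simple model for study of the determination of the price level and the interaction of monetary and fiscal policy. *Economic Theory* 4(3), 381–399.

Tarski, Alfred (1955) A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5(2), 285–309.

Tirole, Jean (1985) Asset bubbles and overlapping generations. *Econometrica* 53(6), 1499–1528.

Vázquez, Juan Luis (1984) A strong maximum principle for some quasilinear elliptic equations. *Applied Mathematics and Optimization* 12, 191–202.

Weil, Philippe (1989) Overlapping families of infinitely-lived agents. *Journal of Public Economics* 38(2), 183–198.

Weitzman, Martin L. (2001) Gamma discounting. *American Economic Review* 91(1), 260–271.

Wilson, Charles A. (1981) Equilibrium in dynamic models with an infinity of agents. *Journal of Economic Theory* 24(1), 95–111.
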